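# A counting proof of Le Cam's theorem on empirical measures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [1], L. Le Cam extended Dudley's central limit theorem [2] to independent observations with different distributions and to classes of sets that change with the sample size $n$. He assumes equi-convergence of entropy integrals and suitable measurability, and replaces each set by a neighbor in a finite net. The remainders cut a random number $M_n$ of patterns on a double sample, and $N_n$ is the size of the largest pattern. His theorem (Propositions 2 and 3 of [1]) says that the empirical processes admit finite dimensional approximations if $n^{-1}N_n\log 4M_n\to0$ in probability, and that this condition holds if $n^{-\gamma}\log M_n\to0$ in probability for some $\gamma<1/2$.

We give a short proof of both assertions. Under Le Cam's entropy condition (A1) and a measurability condition (A2), both stated below, we show that it is enough to have

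$$n^{-1/2}\min(N_n,\log M_n)\to0\quad\text{in probability.}$$

This requirement is strictly weaker than either of his.

The earlier proofs exploit cancellation in the remainders, and so have to estimate a random variance such as $N_n$. Le Cam does this by a recursion built on Lévy's inequalities, Hoeffding's bound and a theorem on medians. Giné and Zinn [3] use the "square root trick", which they credit to him. For a fixed pregaussian class and identically distributed observations they reach the exponent $1/2$, and Talagrand [4] showed their condition to be necessary. That exponent is therefore not new, and we do not reprove their results. The shortest variance estimate known to us is that of Massart [5, Lemma 6.4], as presented by Baraud [6]. It combines symmetrization, a sub-Gaussian maximal inequality and the solution of a quadratic inequality. It needs control of the logarithm of the number of traces in expectation, whereas Le Cam's hypotheses are in probability.

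The present proof estimates no random variance. We show directly that no remainder contains more than $o(\sqrt n)$ observations, so that no cancellation is needed. The tool is the product $\prod_j(1+u_j/2)$, whose average over the signs of the $u_j$ is one. It treats Le Cam's two hypotheses at once, and the bound on $N_n$ comes out as a consequence.

Several ingredients are borrowed. The net and the remainders are those of [1]. Exchanging points between two samples goes back to Vapnik and Červonenkis [7]. The logarithm of our product is an offset Rademacher sum of the kind studied by Liang, Rakhlin and Sridharan [8] and by Zhivotovskiy and Hanneke [9, Lemmas 4 and 5]. Portier [10] uses exponential weights and exchanges to prove relative deviation inequalities in terms of deterministic shatter coefficients. What we add is the reduction of the whole theorem to one count, bounded by the random quantity $\min(N_n,\log M_n)$ itself.

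Section 2 gives the definitions and the classical chain argument, in full. Section 3 contains the counting lemma and Section 4 the passage to the limit. These three sections use nothing beyond Fubini's theorem and the inequalities of Jensen and Markov. Section 5 verifies (A2) for countable and Suslin classes and shows how it can be relaxed.

## 2. Notations and main definitions

For each $n$, let $\zeta_{1,n},\dots,\zeta_{n,n}$ be independent, with distributions $p_{1,n},\dots,p_{n,n}$ on a space $(\mathcal X_n,\mathcal A_n)$. Put $\bar p_n=n^{-1}\sum_jp_{j,n}$. For bounded measurable $g$ write

$$X_n(g)=n^{-1/2}\sum_j\,[g(\zeta_{j,n})-Eg(\zeta_{j,n})],$$

and let $X_n(A)=X_n(1_A)$.

Let $\mathcal S_n\subset\mathcal A_n$ be a nonempty class, with the distance $\bar p_n(A\,\Delta\,B)$. For $0<a\le1/4$, let $\mathcal F_{a,n}$ be a largest subclass whose mutual distances exceed $a$. Its cardinality $K_n(a)$ is assumed finite. We use only two properties: every set of $\mathcal S_n$ is within $a$ of a member of $\mathcal F_{a,n}$, and $K_n$ is nonincreasing. Put

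$$L_n(a)=\Big\{\log\frac{K_n^2(a)}{2a}\Big\}^{1/2},\qquad \Phi_n(\varepsilon)=\int_0^\varepsilon L_n(x^2)\,dx\quad(0<\varepsilon\le1/2).$$

Since $L_n$ decreases,

$$xL_n(x^2)\le\Phi_n(x).\tag{1}$$

Le Cam's entropy condition is

**(A1)** $\ \sup_n\Phi_n(\varepsilon)\to0$ as $\varepsilon\to0$.

**DEFINITION.** *The processes $X_n$ admit finite dimensional approximations if for every $\delta>0$ there are nonrandom maps $\tau_n:\mathcal S_n\to\mathcal S_n$, with ranges of bounded cardinality, such that for all large $n$*

$$\sup_{S\in\mathcal S_n}|X_n(S)-X_n(\tau_nS)|<\delta$$

*outside an event of probability at most $\delta$.*

Until Section 4 the number $n$ is fixed, and we drop it from the subscripts. The first lemma is the usual chain of Kolmogorov and Dudley.

**LEMMA 1.** *Let $0<\sqrt\alpha\le\varepsilon\le1/2$ and $4L^2(\alpha)\le n\alpha$. There is a map $\pi:\mathcal F_\alpha\to\mathcal S$, taking at most $K(\varepsilon^2/4)$ values, such that*

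$$E\max_{A\in\mathcal F_\alpha}|X(A)-X(\pi A)|\le8\Phi(\varepsilon).$$

*Proof.* Put $r_k=2^k\sqrt\alpha$, and let $m$ be the last index with $r_m\le\varepsilon$. For $0\le k<m$, send each $A\in\mathcal F_{r_k^2}$ to a set $\pi_kA\in\mathcal F_{r_{k+1}^2}$ within distance $4r_k^2$. Let $\pi$ be the composition of these maps, or the identity if $m=0$. Since $r_m>\varepsilon/2$, it takes at most $K(\varepsilon^2/4)$ values.

Fix $k<m$ and put $\ell_k=L(r_k^2)$. There are at most $2K(r_k^2)\le\exp(\ell_k^2)$ functions $g=\pm(1_A-1_{\pi_kA})$. Each has $|g|\le1$ and $\int g^2d\bar p\le4r_k^2$. From $e^y\le1+y+y^2$ for $|y|\le1$ and independence, we get $Ee^{tX(g)}\le\exp(4t^2r_k^2)$ for $0<t\le\sqrt n$. By Jensen's inequality,

$$t\,E\max_gX(g)\le\log\sum_gEe^{tX(g)}\le\ell_k^2+4t^2r_k^2.$$

The value $t=\ell_k/(2r_k)$ is allowed, since it is at most $L(\alpha)/(2\sqrt\alpha)\le\sqrt n$. It gives

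$$E\max_gX(g)\le4r_k\ell_k\le8\int_{r_k/2}^{r_k}L(x^2)\,dx.$$

Summing over $k$ proves the lemma. ∎

## 3. A counting argument

Let $\mathcal D$ be a nonempty class of measurable sets, and let $\eta=(\eta_j)$ be an independent copy of the sample $\zeta=(\zeta_j)$. The *pattern* of $D\in\mathcal D$ is the vector $u\in\{-1,0,1\}^n$ given by

$$u_j=1_D(\zeta_j)-1_D(\eta_j).$$

As in [1], $M$ is the number of distinct patterns and $N$ is the largest value of $\sum_j|u_j|$ among them. Put

$$\Lambda=\min(N,\log M),\qquad H=\max_{D\in\mathcal D}\sum_j1_D(\zeta_j).$$

The following assumption makes all the variables of the next proof measurable.

**(A2)** For each set of positions in the double sample $(\zeta,\eta)$, the event that some $D\in\mathcal D$ picks out exactly those positions is measurable for the completed product measure.

**LEMMA 2.** *Assume (A2), and let $\bar p(D)\le\alpha$ for all $D\in\mathcal D$. Then*

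$$E(H-3\Lambda)^+\le3(n\alpha+1).$$

*Proof.* Give the pattern $u$ the weight $\prod_j(1+u_j/2)$, and let $Q$ be the largest weight.

Exchanging $\zeta_j$ with $\eta_j$ reverses the sign of $u_j$ in every pattern. It preserves $M$, $N$ and the distribution of the double sample. Over the $2^n$ combinations of exchanges each weight has average one, so the average of $Q$ is at most $M$. That average is also at most $e^N$, because $Q\le(3/2)^N$. Therefore

$$E\,[Qe^{-\Lambda}]\le1.\tag{2}$$

Now fix $\zeta$, and fix a set $D$ that attains $H$. Let $G=\sum_j1_D(\eta_j)$. Its mean with respect to $\eta$ is at most $n\alpha$. For $a,b\in\{0,1\}$ we have $1+(a-b)/2\ge(3/2)^a\,2^{-b}$, so the weight of the pattern of $D$ shows that

$$Q\ge(3/2)^H\,2^{-G}\ge e^{H/3-G}.$$

Since $\log y\le y$, this gives

$$(H/3-\Lambda)^+\le G+Qe^{-\Lambda}.$$

Integrate in $\eta$, bounding the mean of $G$ by $n\alpha$. The set $D$ then no longer appears. Integrate in $\zeta$ and use (2). ∎

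To apply the lemma, take a map $f:\mathcal S\to\mathcal F_\alpha$ with $\bar p(S\,\Delta\,fS)\le\alpha$ for all $S$. From now on $\mathcal D$ is the class of *remainders* $S\setminus fS$ and $fS\setminus S$, for $S\in\mathcal S$.

**PROPOSITION.** *Let $\alpha$ and $\varepsilon$ be as in Lemma 1, and assume (A2). There are a map $\tau:\mathcal S\to\mathcal S$ with at most $K(\varepsilon^2/4)$ values and a random variable $R\ge0$ such that*

$$\sup_{S\in\mathcal S}|X(S)-X(\tau S)|\le\frac{3\Lambda}{\sqrt n}+R,\qquad ER\le8\Phi(\varepsilon)+\frac{4n\alpha+3}{\sqrt n}.$$

*Proof.* For every remainder $D$, the number $\sqrt n\,X(D)$ lies in $[-n\alpha,H]$. Hence

$$|X(S)-X(fS)|=|X(S\setminus fS)-X(fS\setminus S)|\le\frac{H+n\alpha}{\sqrt n}.$$

Take $\tau=\pi\circ f$ and

$$R=\max_{A\in\mathcal F_\alpha}|X(A)-X(\pi A)|+\frac{(H-3\Lambda)^++n\alpha}{\sqrt n}.$$

Lemmas 1 and 2 give the bound on $ER$. ∎

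## 4. A limit theorem

We now let $n$ grow. Let $\alpha_n'$ be the infimum of the numbers $a\in(0,1/4]$ with $4L_n^2(a)\le na$, and let $\alpha_n$ be any such number not exceeding $2\alpha_n'$. For large $n$ this includes the cut-off chosen in [1].

**LEMMA 3.** *Under (A1), $\alpha_n$ exists for all large $n$, and $\sqrt n\,\alpha_n\to0$.*

*Proof.* Fix $c>0$ and put $a=c/\sqrt n$. By (1),

$$\frac{4L_n^2(a)}{na}\le\frac{4\Phi_n^2(\sqrt a)}{c^2}\to0.$$

Thus $\alpha_n'\le c/\sqrt n$ for large $n$. Also $\alpha_n'>0$, since $L_n^2\ge\log2$. ∎

Let $\mathcal D_n$ be a class of remainders at level $\alpha_n$, and let $M_n,N_n,\Lambda_n,H_n$ be the variables attached to it in Section 3.

**THEOREM.** *Assume (A1), and (A2) for each $\mathcal D_n$. If $n^{-1/2}\min(N_n,\log M_n)\to0$ in probability, then the processes $X_n$ admit finite dimensional approximations, and $N_n/\sqrt n\to0$ in probability.*

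*Proof.* Given $\delta>0$, choose $\varepsilon\le1/2$ with $8\sup_n\Phi_n(\varepsilon)<\delta^2/4$. By (1), the numbers $K_n(\varepsilon^2/4)$ are bounded. By Lemma 3, for large $n$ the Proposition applies and gives $ER\le\delta^2/4$. Thus $\Pr\{R\ge\delta/2\}\le\delta/2$. By hypothesis, $\Pr\{3\Lambda_n/\sqrt n\ge\delta/2\}\le\delta/2$ for large $n$. This proves the first assertion.

Lemmas 2 and 3 show that $H_n/\sqrt n\to0$ in probability. The same holds for the count $H_n'$ formed with the second sample, and $N_n\le H_n+H_n'$. ∎

The three parts of the next statement contain, in order, Proposition 2, Proposition 3 and the Corollary of [1].

**COROLLARY.** *Assume (A1) and (A2), and put $T_n=n^{-1}N_n\log4M_n$.*

*(i) If $T_n\to0$ in probability, the processes $X_n$ admit finite dimensional approximations.*

*(ii) If $n^{-1/2}\log M_n\to0$ in probability, then $N_n/\sqrt n\to0$ and $T_n\to0$ in probability.*

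*(iii) Suppose that $\mathcal S_n$ cuts at most $(2n)^{v_n}+1$ subsets from any sample of $2n$ points, and that $v_n\log n=o(\sqrt n)$. Then the conclusions of (i) and (ii) hold.*

*Proof.* For (i), note that $\Lambda_n^2\le N_n\log M_n\le nT_n$. For (ii), the Theorem gives $N_n/\sqrt n\to0$, and $T_n$ is the product of this variable with $n^{-1/2}\log4M_n$. For (iii), each remainder is a difference of two members of $\mathcal S_n$, whose traces on the double sample determine its pattern. So $M_n\le[(2n)^{v_n}+1]^2$, and (ii) applies. ∎

**REMARK.** Two examples show where the hypothesis stands. Let $\mathcal S_n$ consist of the subsets of $[0,1]$ with at most $k=k_n$ points. In both examples these sets are null, so $K_n\equiv1$ and we may take $f\equiv\emptyset$. Conditions (A1) and (A2) hold.

First let all observations be uniform on $[0,1]$, and take $k=\lfloor\sqrt n\,(\log n)^{-1/4}\rfloor$. For large $n$, almost surely $N_n=k$ and $M_n\ge\binom nk\ge n^{k/2}$. The Theorem applies, although $T_n\to\infty$.

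Next take $k=\lfloor c\sqrt n\rfloor$ with $c>0$. Let the first $k$ observations be uniform on $[0,1]$ and the others equal to $2$. Then $M_n\le3^k$. On any given finite subclass $X_n$ vanishes almost surely, while $\sup_SX_n(S)=k/\sqrt n\to c$. So there are no finite dimensional approximations. For triangular arrays, a bound $\log M_n\le C\sqrt n$ is therefore insufficient, however small the constant $C>0$.

## 5. Measurability considerations

Le Cam assumes that his symmetrization is valid, and checks this for countable and for Suslin classes. Condition (A2) is immediate when $\mathcal S$ is countable.

For the Suslin case we use the projection theorem [11, Theorem III.23]: *if $(\Omega,\mathcal B,P)$ is a complete probability space and $\Theta$ is a Suslin space, then the projection on $\Omega$ of a set in $\mathcal B\otimes\mathrm{Borel}(\Theta)$ belongs to $\mathcal B$.*

Suppose that $\mathcal S=\{S_\theta;\ \theta\in\Theta\}$, that $1_{S_\theta}(x)$ is jointly measurable in $(x,\theta)$, and that the finitely valued map $\theta\mapsto fS_\theta$ is Borel. By Fubini's theorem, the last condition holds if $fS$ is the first member of $\mathcal F_\alpha$ within distance $\alpha$ of $S$. The remainders then have a jointly measurable parametrization by $\Theta\times\{1,2\}$. Each event in (A2) is the projection of a set defined by $2n$ jointly measurable conditions, so (A2) holds.

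In [1] the quantities $M_n$ and $N_n$ are allowed to be nonmeasurable. For completeness we cover this case too. We assume only the measurability of the supremum that Le Cam's symmetrization bounds, namely

$$W=\max_u\Big|\sum_ju_j\Big|,$$

where $u$ runs over the patterns. The next lemma is not needed under (A2). Its proof is a pathwise form of the argument in [5, 6].

**LEMMA 4.** *Let $\bar p(D)\le\alpha$ for all $D\in\mathcal D$, and let $W$ be measurable for the completed product measure. Then $H\le4\Lambda+R_0$ almost surely, where $R_0\ge0$ is measurable and $ER_0\le2n\alpha+4$.*

*Proof.* Let $h(\zeta)$ be the largest $k\in\{0,\dots,n\}$ with $E_\eta(k-W)^+\le n\alpha$. It is measurable. With $G$ as in Lemma 2 we have $W\ge H-G$, so $h\ge H$ almost surely. Thus $H\le W+R_1$, where $R_1=(h-W)^+$ has mean at most $n\alpha$. In the same way $H'\le W+R_2$ with $R_2\ge0$ and $ER_2\le n\alpha$. Hence $N\le2W+R_1+R_2$.

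Let $V$ be the average of $e^{W/2}$ over the $2^n$ exchanges. Then $R_3=e^{W/2}/V$ is measurable and has mean one. Also $V\le2M(\cosh\frac12)^N\le2Me^{N/8}$. Since $\log(2R_3)\le R_3$, we get

$$W/2\le\log M+N/8+R_3.$$

Substituting the bound on $N$ gives $W\le4\log M+(R_1+R_2)/2+4R_3$. As $W\le N$, this remains true with $\Lambda$ in place of $\log M$. Take $R_0=R_1+(R_1+R_2)/2+4R_3$. ∎

With Lemma 4 in place of Lemma 2, only the constants of the Proposition change. The Theorem and the Corollary therefore remain true, with convergence in outer probability, when (A2) is replaced by the measurability of $W$ for each $n$.
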